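# Near-Optimal Query Complexity for Black-Box Discrete Prompt Learning without a Label Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model is available only through an API and the task has no label words, a discrete prompt must be learned together with a matrix that maps output tokens to classes. The LEAP method does this with a stated oracle complexity of $O(\epsilon^{-4})$ for making gradients small. We show that $\tilde O(\epsilon^{-2})$ queries suffice for that criterion. We also show that the criterion can be met at any fully supported prompt distribution, so we turn to a measure that does constrain the prompt. It is the sum, over all $n$ positions, of the gain from the best token replacement, plus the global suboptimality of the matrix. We give an alternating method, based on Dirichlet resampling, that makes this gap at most $\epsilon$ with $\tilde O(n^2N/\epsilon^3+DC/\epsilon^2)$ queries. Here $N$ is the size of the prompt vocabulary and the matrix is $D\times C$. For a fixed matrix, coordinate ascent gives $\tilde O(n^4N/\epsilon^3)$. We prove that every algorithm needs $\Omega(n^2N/\epsilon^3)$ queries in the worst case, already for prompts of logarithmic length.

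## 1 Introduction

Many large language models (LLMs) are offered as services that return output probabilities and hide their parameters. A user adapts such a model by choosing a prompt, and pays for every call. Black-box discrete prompt learning (Diao et al., 2023) draws each of the $n$ prompt tokens from its own distribution over $N$ candidates and improves these distributions from observed losses.

LEAP (Anonymous) extends this approach to tasks without label words. It learns a matrix $M$ that maps the $D$ output tokens to $C$ classes. It alternates policy-gradient steps on the Gumbel-Softmax parameters $\alpha$ of the prompt with proximal steps on $M$. Its main theorem and corollary guarantee, on average over the iterations,

$$\|\nabla_\alpha f\|_2^2+\|g\|_2^2\le\epsilon^2, \tag{1}$$

where $f$ is the expected loss and $g$ is the gradient mapping for $M$. The stated complexity $O(\epsilon^{-4})$ counts sampled examples. Each example is evaluated under order $\epsilon^{-2}$ prompts, so the number of model calls is of order $\epsilon^{-6}$.

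Criterion (1) also says little about the prompt. Multiplying $\alpha$ by a large constant shrinks $\nabla_\alpha f$ and leaves the prompt distribution unchanged. A standard measure without this defect is the Frank–Wolfe gap, which adds up the gains available at all $n$ positions. This raises the question: **how many model calls are needed to make the total gain from token replacements, and from refitting the matrix, at most $\epsilon$?**

The difficulty is that the positions interact. Changing one token at a time may gain only $\epsilon/n$ per step, while simultaneous changes may undo each other. We propose DRAW (Dirichlet Resampling Alternated with exponential Weights), which moves all positions at once and estimates no gradients. Our contributions are as follows.

- We show that (1) can be reached with $\tilde O(\epsilon^{-2})$ model calls (**Proposition 1**).
- We prove that DRAW reaches total gap $\epsilon$ with $\tilde O(n^2N/\epsilon^3+DC/\epsilon^2)$ calls (**Theorem 1**, **Corollary 1**). The bound has no polynomial dependence on a temperature or on clipping thresholds. Learning the matrix adds only a term of lower order in $\epsilon$.
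- We prove that the leading term is optimal up to a squared logarithm (**Theorem 2**). This holds jointly in the accuracy, prompt length, vocabulary size, loss bound and initial suboptimality.

## 2 Related Work

### 2.1 Black-Box Prompt Learning and Potential Games

Diao et al. (2023) and LEAP use policy gradients. Variance reduction gives $O(\epsilon^{-3})$ samples for a small policy gradient (Xu et al., 2020; Paczolay et al., 2026). These bounds concern the gradient in the parameters, so they do not control the gain from a rarely sampled token.

For fixed $M$, the positions are the players of an identical-interest game, which is a potential game. The closest earlier result is Nash coordinate ascent (Song et al., 2022). It makes the *largest* single-position gain at most $\gamma$ with $\tilde O(nN/\gamma^3)$ samples. Taking $\gamma=\epsilon/n$ gives total gap $\epsilon$ with $\tilde O(n^4N/\epsilon^3)$ samples. Even a bound $N/\gamma^3$, free of $n$, would give only $n^3N/\epsilon^3$ by this route.

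Babichenko & Rubinstein (2020) prove query lower bounds for mixed equilibria of potential games by replicating coordinates. Our lower bound uses that device, together with hidden paths (Aldous, 1983) whose surroundings slope backward (Hubáček & Yogev, 2017). We count the cost of noise stage by stage, as Arjevani et al. (2023) do in high dimension.

### 2.2 Reversible Evolution and Sampling

Watkins & Buttkewitz (2014) showed that a genetic algorithm with Dirichlet breeding and selection by rejection is a Gibbs sampler with an explicit stationary law. Lember & Watkins (2019) developed this model further, including noisy fitness. Our prompt update is the data-augmentation form (Tanner & Wong, 1987) of that chain.

The use of entropy decrease to measure stationarity, without any mixing assumption, comes from Balasubramanian et al. (2022). Chewi & Wibisono (2026) apply it to the proximal sampler. Our new step is Lemma 3, which bounds the gains of all $n$ positions together by the entropy lost in one step of the chain.

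Our matrix update adapts exponential weights for the logarithmic loss (Cover, 1991; Hazan et al., 2007).

## 3 Methodology

We first define the problem and the gap. We then describe the two updates and combine them.

### 3.1 Overall Framework

**Notations.** A prompt is $\Phi=(\phi_1,\dots,\phi_n)\in[N]^n$, with $N\ge2$. There are $K$ training examples, with labels $y_k\in[C]$. A *query* is a pair $(\Phi,k)$. It returns the model's probability vector $\mathcal G(\Phi,k)\in\mathbb R^D$. The matrix ranges over a compact convex set $\mathcal M\subseteq[\xi,\infty)^{D\times C}$, where $\xi>0$. Logarithms are natural.

**Objective.** We use the objective of LEAP. Put

$$\ell(\Phi,M;k)=-\log\big(\mathcal G(\Phi,k)M\big)_{y_k},\qquad f(\Phi,M)=\frac1K\sum_{k=1}^K\ell(\Phi,M;k).$$

For a product distribution $P=(p_1,\dots,p_n)$ on prompts, put

$$f(P,M)=\mathbb E_{\Phi\sim P}f(\Phi,M),\qquad F(P,M)=f(P,M)+r(M),\qquad r(M)=\lambda\|M\|_1 .$$

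Let $R=\max_{\mathcal M}r$.

**The gap.** Let $P^{i\to j}$ be $P$ with position $i$ fixed to token $j$. Define

$$\mathrm{Gap}_{\rm p}(P,M)=\sum_{i=1}^n\max_{j\in[N]}\big[f(P,M)-f(P^{i\to j},M)\big],$$

$$\mathrm{Gap}_{\rm m}(P,M)=F(P,M)-\min_{M'\in\mathcal M}F(P,M'),$$

and let $\mathrm{Gap}=\mathrm{Gap}_{\rm p}+\mathrm{Gap}_{\rm m}$. Since $f$ is linear in each $p_i$, the first term is the Frank–Wolfe gap on the product of simplices.

### 3.2 Dirichlet Resampling for the Prompt

The procedure $\mathrm{Resample}(\Phi_0,M)$ maintains a list of $m$ prompts. The first list $X_0$ consists of $m$ copies of $\Phi_0$. Let $c_{ij}(X)$ count the prompts of $X$ with token $j$ at position $i$. For $s=1,2,\dots$:

1. Draw the rows of $P^s$ independently, with $p_i^s\sim\mathrm{Dirichlet}\big(\tfrac1N+c_{i1}(X_{s-1}),\dots,\tfrac1N+c_{iN}(X_{s-1})\big)$.
2. With probability $1/(mN)$, stop and return $P^s$.
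3. Draw $\Phi\sim P^s$ and a uniform $k$, and query $(\Phi,k)$. Accept $\Phi$ with probability $\frac34-\frac{\ell(\Phi,M;k)}{4U}$. Repeat until $m$ prompts have been accepted. They form $X_s$.

Here $U$ bounds $|\ell|$. The acceptance probability lies in $[\frac12,1]$, so the expected number of queries is at most $2m^2N$.

### 3.3 Exponential Weights for the Mapping Matrix

The procedure $\mathrm{Fit}(P)$ makes $B$ independent queries $(\Phi^s,k^s)$, with $\Phi^s\sim P$ and $k^s$ uniform. Each query reveals the whole function $\ell_s=\ell(\Phi^s,\cdot\,;k^s)$. Let $A_s$ be the mean of the distribution on $\mathcal M$ with density proportional to

$$\exp\Big(-\sum_{u<s}\ell_u(M)-s\,r(M)\Big). \tag{2}$$

The density is taken with respect to the uniform probability measure on $\mathcal M$ within its affine hull. The procedure returns $\frac1B\sum_{s=1}^BA_s$.

### 3.4 Algorithmic Pipeline of DRAW

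> **Algorithm 1: DRAW**
>
> **Input:** an initial pair $(P_{\rm init},M_0)$ and integers $T,m,B\ge1$.
>
> Draw $\Phi_0\sim P_{\rm init}$. For $t=0,\dots,T-1$:
>
> 1. $P_t\leftarrow\mathrm{Resample}(\Phi_t,M_t)$.
> 2. $M_{t+1}\leftarrow\mathrm{Fit}(P_t)$.
> 3. Draw a fresh $\Phi_{t+1}\sim P_t$.
>
> **Output:** $(P_t,M_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Initial suboptimality).** $F(P_{\rm init},M_0)-\min F\le\Delta$.

**Assumption 2 (Bounded loss).** $|\ell(\Phi,M;k)|\le U$ for all $\Phi$, all $k$ and all $M\in\mathcal M$.

These correspond to Assumptions 2 and 3 of LEAP, whose proofs also apply the loss bound to single examples. We need no variance assumption.

For LEAP's objective with $0<\lambda\le1/\xi$, one can take $\mathcal M=[\xi,1/\lambda]^{D\times C}$. Indeed $\partial F/\partial M_{dc}\ge\lambda-1/M_{dc}$, so this box contains every minimizer of $F(P,\cdot)$ over matrices with entries at least $\xi$. Assumption 2 then holds with $U=\max\{|\log\xi|,|\log\lambda|\}$, and $R=DC$.

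### 4.2 Convergence Analysis of DRAW

Write

$$e_B=\frac{DC\log\big((B+1)(R+1)\big)+2}{B}.$$

**Theorem 1 (Convergence of DRAW).** *Under Assumptions 1 and 2, Algorithm 1 makes at most $T(2m^2N+B)$ queries in expectation, and*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathrm{Gap}(P_t,M_t)\le\frac{20\Delta}{T}+\frac{112\,nU(\log(mN)+9)}{m}+20\,e_B. \tag{3}$$

**Corollary 1 (Query complexity of DRAW).** *Let $0<\epsilon\le\min\{\Delta,U,1\}$. For suitable $T,m,B$, the output of Algorithm 1 has expected gap at most $\epsilon$, and the expected number of queries is*

$$O\left(\frac{\Delta U^2n^2N}{\epsilon^3}\log^2\frac{nNU}{\epsilon}+\frac{\Delta DC}{\epsilon^2}\log\frac{2DC(R+1)}{\epsilon}\right). \tag{4}$$

We next compare the gap with criterion (1). LEAP sets $p_{ij}\propto\exp((\log\alpha_{ij}+\gamma_{ij})/\tau)$ with $\alpha_{ij}\ge\beta$. It holds the Gumbel variables $\gamma_{ij}$ fixed when differentiating, and so do we. For a step size $0<\eta\le\xi^2$, the gradient mapping is

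$$g=\frac1\eta\big(M-\mathrm{prox}_{\eta r}[M-\eta\nabla_Mf]\big),$$

where the proximal map includes the constraint $M\in\mathcal M$.

**Proposition 1 (The criterion of LEAP).** *Suppose Assumption 2 holds and $P$ has positive entries.*

*(i) If $\alpha$ represents $P$ and all $\alpha_{ij}\ge\beta$, then*

$$\|\nabla_\alpha f\|_2\le\frac{2\,\mathrm{Gap}_{\rm p}(P,M)}{\tau\beta},\qquad\|g\|_2^2\le\frac{2\,\mathrm{Gap}_{\rm m}(P,M)}{\eta}.$$

*(ii) With $\tilde O(1+DC/(\eta\epsilon^2))$ queries one can find $M$, and $\alpha\ge\beta$ representing $P$, such that $\mathbb E[\|\nabla_\alpha f\|_2^2+\|g\|_2^2]\le\epsilon^2$.*

**Remark 1.** Part (ii) only rescales $\alpha$ and solves a convex problem in $M$. The rate $\tilde O(\epsilon^{-2})$ for small gradients of convex problems is due to Allen-Zhu (2018). Part (ii) applies in particular to the distribution returned by DRAW, although we do not claim that the refitted matrix preserves the prompt gap. It also applies to arbitrarily poor distributions, which is why our main result is stated for the gap.

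**Theorem 2 (Lower bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $N,D,C\ge2$, $0<\Delta\le U$, $0<\epsilon\le c_0\Delta$ and $n\ge c_1\log(NU/\epsilon)$. Consider any randomized algorithm that outputs a product distribution after at most*

$$c_0\,\frac{\Delta U^2n^2N}{\epsilon^3}$$

*queries. There is an instance on which its output has gap at most $\epsilon$ with probability at most $0.05$. This instance satisfies Assumption 2, has $\max F-\min F\le\Delta$, and has $\mathcal M$ equal to a single known matrix.*

**Remark 2.** Run DRAW with accuracy $\epsilon/4$ and stop it at four times the bound on its expected cost. By Markov's inequality, it reaches gap $\epsilon$ with probability at least $1/2$. So the first term of (4) is optimal up to its logarithmic factor. Taking $N=2$ and $n$ logarithmic in $1/\epsilon$ also rules out every bound $\mathrm{poly}(n,N)\,\epsilon^{-\kappa}$ with $\kappa<3$.

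The hard instances have a large training set. Optimality therefore refers to bounds that do not depend on $K$, such as LEAP's and ours.

**Proof skeleton.** Resampling is a Gibbs sampler. The entropy it dissipates is paid for by a decrease of the loss and a small start-up cost (**Lemma 1**). A moment bound that adds over positions (**Lemma 2**) and an integration by parts show that a large prompt gap forces large dissipation (**Lemma 3**). One call of Resample therefore gains a constant fraction of the entire prompt gap of its output, up to a small error (**Lemma 4**). One call of Fit gains the matrix gap (**Lemma 5**). Summing over rounds gives Theorem 1. These proofs are in Appendices A.2 and A.3.

For Theorem 2, we hide a chain of order $\Delta/\epsilon$ random strings in the prompt space. Every distribution with a small gap reveals the last string (**Lemmas 6 and 7**). The strings must be learned in order, and each costs order $U^2n^2N/\epsilon^2$ queries (**Lemma 8**). These proofs are in Appendices A.4 and A.5.

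## 5 Conclusion

We have determined, up to a squared logarithm, the worst-case number of model calls needed to make the total gain from token replacements small. Learning the mapping matrix to global optimality adds a term of lower order in $\epsilon$. We have not shown that this second term is necessary. Our results count queries only. We do not bound the cost of computing the means in (2), and we report no experiments.

## A Appendix

### A.1 Notations

In Lemmas 1–4, the inputs $\Phi_0$ and $M$ of Resample are fixed. Put

$$w(\Phi)=\frac34-\frac{f(\Phi,M)}{4U}\in\Big[\frac12,1\Big],\qquad W(P)=\mathbb E_{\Phi\sim P}\,w(\Phi),\qquad w_0=w(\Phi_0).$$

Given $P$, an accepted prompt has law $q_P(\Phi)=P(\Phi)w(\Phi)/W(P)$. Note that $q_P\le2P$. Put

$$G_i(P)=\max_jW(P^{i\to j})-W(P)\in\Big[0,\frac12\Big],\qquad\text{so that}\quad\mathrm{Gap}_{\rm p}(P,M)=4U\sum_iG_i(P).$$

We let the chain $X_0,P^1,X_1,P^2,\dots$ run forever. The stopping index $\sigma$ is independent of the chain and geometric with mean $mN$. Define

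$$I_s=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_{s-1}\mid P^s)\,\big\|\,q_{P^s}^{\otimes m}\big).$$

### A.2 Lemmas

**Lemma 1 (Entropy budget).** *For every $t\ge1$,*

$$\sum_{s=1}^tI_s\le m\,\mathbb E\log\frac{W(P^t)}{w_0}+n\log(mN).$$

*Proof.* Let $\pi_0$ be the law of $n$ independent $\mathrm{Dirichlet}(\frac1N,\dots,\frac1N)$ rows. Define the probability measure

$$\pi(dP,X)=\frac1Z\,\pi_0(dP)\prod_{\Phi\in X}P(\Phi)w(\Phi),$$

where the product runs over the $m$ entries of the list $X$. Write $\pi_{\rm P}$ and $\pi_{\rm X}$ for its marginals. Then $\pi_{\rm P}(dP)=W(P)^m\pi_0(dP)/Z$. Under $\pi$, the law of $X$ given $P$ is $q_P^{\otimes m}$. By conjugacy, the law of $P$ given $X$ is the one used in step 1 of Resample.

Let $\mu_s$ and $\nu_s$ be the laws of $P^s$ and $X_s$. Apply the chain rule in both orders to the divergence of $\mathrm{Law}(P^s,X_{s-1})$ from $\pi$. This gives

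$$\mathrm{KL}(\nu_{s-1}\|\pi_{\rm X})=\mathrm{KL}(\mu_s\|\pi_{\rm P})+I_s .$$

Data processing gives $\mathrm{KL}(\nu_s\|\pi_{\rm X})\le\mathrm{KL}(\mu_s\|\pi_{\rm P})$. Hence

$$\sum_{s\le t}I_s\le\mathrm{KL}(\nu_0\|\pi_{\rm X})-\mathrm{KL}(\mu_t\|\pi_{\rm P}).$$

Under $\pi_0$ we have $\mathbb E\,p_{ij}^m=\frac1{m!}\prod_{l=0}^{m-1}(l+\frac1N)\ge\frac1{mN}$. Since $X_0$ consists of $m$ copies of $\Phi_0$,

$$\mathrm{KL}(\nu_0\|\pi_{\rm X})=-\log\pi_{\rm X}(X_0)\le\log Z-m\log w_0+n\log(mN).$$

Also

$$\mathrm{KL}(\mu_t\|\pi_{\rm P})=\mathrm{KL}(\mu_t\|\pi_0)+\log Z-m\,\mathbb E\log W(P^t).$$

Subtract, and drop the nonnegative term $\mathrm{KL}(\mu_t\|\pi_0)$. □

**Lemma 2 (Moment bound).** *Fix $P$, tokens $j_1,\dots,j_n$ and numbers $t_1,\dots,t_n\in[0,1]$. Let $u_i=p_{ij_i}$ and $Y(\Phi)=-\sum_it_i\mathbf 1[\phi_i=j_i]$. Then*

$$\log\mathbb E_{q_P}\exp(Y-\mathbb E_{q_P}Y)\le5\sum_iu_it_i^2 .$$

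*Proof.* Let $Y'$ be an independent copy of $Y$. Jensen's inequality, symmetry and $q_P\le2P$ give

$$\mathbb E_{q_P}e^{Y-\mathbb E_{q_P}Y}\le\mathbb E_{q_P\otimes q_P}\cosh(Y-Y')\le1+4\,\mathbb E_{P\otimes P}[\cosh(Y-Y')-1].$$

Since $1+4x\le(1+x)^4$, the right side is at most $(\mathbb E_{P\otimes P}e^{Y-Y'})^4$. The positions are independent under $P$, so this equals

$$\prod_i\big(1+2u_i(1-u_i)(\cosh t_i-1)\big)^4 .$$

Finally, $8(\cosh t-1)\le5t^2$ on $[0,1]$. □

**Lemma 3 (Dissipation controls the gap).** *For every $s\ge1$,*

$$\mathbb E\sum_iG_i(P^s)\le10NI_s+\frac{n(4\log N+120)}m .$$

*Proof.* Write $P=P^s$, $X=X_{s-1}$ and $G_i=G_i(P)$. Let $j_i$ be the smallest maximizer of $W(P^{i\to j})$. It depends only on the rows other than $p_i$. Put $u_i=p_{ij_i}$ and $c_i=c_{ij_i}(X)$. Since $W\le1$,

$$q_P(\phi_i=j_i)=u_i\Big(1+\frac{G_i}{W(P)}\Big)\ge u_i(1+G_i).$$

We use the test function

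$$\psi(G)=\frac G{10}\min\Big\{1,\frac{e^{mG/4}}N\Big\},$$

which is Lipschitz and piecewise smooth on $[0,\frac12]$. Write $\psi_i=\psi(G_i)$ and $\psi_i'=\psi'(G_i)$.

*Step 1: change of measure.* The Donsker–Varadhan inequality states that $\mathbb E_\nu Y\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^Y$. Apply it conditionally on $P$, with $\mu=q_P^{\otimes m}$, to the function

$$\sum_i\psi_i\big(m\,q_P(\phi_i=j_i)-c_i\big).$$

Under $\mu$ this is a sum of $m$ independent copies of the centered variable of Lemma 2, with $t_i=\psi_i$. Averaging over $P$ gives

$$\mathbb E\sum_i\psi_i\big(mu_i(1+G_i)-c_i\big)\le I_s+5m\,\mathbb E\sum_iu_i\psi_i^2. \tag{5}$$

*Step 2: integration by parts.* Fix $i$. Condition on $X$ and on the rows other than $p_i$. This fixes $j_i$ and $c_i$. Condition further on the ratios $p_{ij}/(1-u_i)$ for $j\ne j_i$. For a Dirichlet vector these ratios are independent of $u_i$. Thus

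$$u_i\sim\mathrm{Beta}(a,\,m+1-a),\qquad a=c_i+\tfrac1N .$$

By linearity of $W$ in $p_i$, we have $G_i=(1-u_i)\theta$ for a number $\theta\ge0$ fixed by the conditioning. The function $u^a(1-u)^{m+1-a}\psi((1-u)\theta)$ is absolutely continuous and vanishes at $0$ and $1$. Its derivative therefore integrates to zero, which gives

$$\mathbb E\Big[\psi_i\Big(c_i+\frac1N-(m+1)u_i\Big)-u_iG_i\psi_i'\Big]=0. \tag{6}$$

Add (6) to (5) for every $i$. The counts cancel, leaving

$$I_s\ge\sum_i\mathbb E\Big[\frac{\psi_i}N+u_i\big(mG_i\psi_i-\psi_i-G_i\psi_i'-5m\psi_i^2\big)\Big]. \tag{7}$$

*Step 3: pointwise bounds.* We have $G\psi'\le(1+mG/4)\psi$ and $5m\psi^2\le mG\psi/2$. So the factor multiplying $u_i$ in (7) is at least $\psi_i(mG_i/4-2)$.

This quantity is nonnegative when $mG_i\ge8$. When $mG_i<8$, we have $\psi_i\le0.8e^2/(mN)$, so it is at least $-12/(mN)$.

Also $\psi(G)\ge\frac1{10}\big(G-\frac{4\log N}m\big)$, because $\psi(G)=G/10$ whenever the right side is positive. Hence (7) gives

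$$I_s\ge\frac1{10N}\sum_i\Big(\mathbb EG_i-\frac{4\log N+120}m\Big).\qquad\square$$

**Lemma 4 (Progress of the prompt update).** *The output $P$ of $\mathrm{Resample}(\Phi_0,M)$ satisfies*

$$\mathbb E\,\mathrm{Gap}_{\rm p}(P,M)\le20\big(f(\Phi_0,M)-\mathbb Ef(P,M)\big)+\frac{112\,nU(\log(mN)+9)}m .$$

*Proof.* We have $\Pr(\sigma=s)=\Pr(\sigma\ge s)/(mN)$. Hence $\mathbb EI_\sigma=\frac1{mN}\mathbb E\sum_{s\le\sigma}I_s$. Lemmas 1 and 3, together with $\log x\le x-1$, give

$$\mathbb E\sum_iG_i(P)\le10\,\frac{\mathbb EW(P)-w_0}{w_0}+\frac{14\,n(\log(mN)+9)}m .$$

Multiply by $8Uw_0$, which lies in $[4U,8U]$. Then use $4U(W(P)-w_0)=f(\Phi_0,M)-f(P,M)$. □

**Lemma 5 (Accuracy of the matrix update).** *For every $P$, we have $\mathbb E\,\mathrm{Gap}_{\rm m}(P,\mathrm{Fit}(P))\le e_B$.*

*Proof.* This is the volume argument for exponential weights (see Hazan et al., 2007), with the regularizer included. Let $Z_s$ be the uniform average of $\exp(-\sum_{u\le s}(\ell_u+r))$ over $\mathcal M$, so $Z_0=1$. Let $Z_s'$ be the normalizing constant of (2).

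The function $e^{-\ell_s}$ is linear in $M$, so $Z_s/Z_s'=e^{-\ell_s(A_s)}$. The function $e^r$ is convex, so $Z_{s-1}/Z_s'\ge e^{r(A_s)}$. Therefore

$$\sum_{s=1}^B(\ell_s+r)(A_s)\le\sum_{s=1}^B\log\frac{Z_{s-1}}{Z_s}=-\log Z_B .$$

Let $M^*$ minimize $F(P,\cdot)$, and put $\theta=1/((B+1)(R+1))$. The set $(1-\theta)M^*+\theta\mathcal M$ has uniform measure at least $\theta^{DC}$. On this set,

$$\ell_s\le\ell_s(M^*)-\log(1-\theta)\le\ell_s(M^*)+\frac1B,\qquad r\le r(M^*)+\theta R\le r(M^*)+\frac1B .$$

Hence $-\log Z_B\le\sum_s(\ell_s+r)(M^*)+Be_B$.

The matrix $A_s$ is independent of the $s$-th query, so $\mathbb E(\ell_s+r)(A_s)=\mathbb EF(P,A_s)$. Take expectations, divide by $B$, and use convexity of $F(P,\cdot)$. □

### A.3 Convergence of DRAW

*Proof of Theorem 1.* The query count follows from Sections 3.2 and 3.3. Let $e'$ be the middle term on the right side of (3). Lemma 4, applied conditionally on $(\Phi_t,M_t)$, gives

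$$\mathbb E\,\mathrm{Gap}_{\rm p}(P_t,M_t)\le20\,\mathbb E[F(\Phi_t,M_t)-F(P_t,M_t)]+e'.$$

Given $P_t$, the prompt $\Phi_{t+1}$ is independent of $M_{t+1}$. So $\mathbb EF(\Phi_{t+1},M_{t+1})=\mathbb EF(P_t,M_{t+1})$, and Lemma 5 gives

$$0\le\mathbb E\,\mathrm{Gap}_{\rm m}(P_t,M_t)\le\mathbb E[F(P_t,M_t)-F(\Phi_{t+1},M_{t+1})]+e_B .$$

Add the first inequality to 20 times the second:

$$\mathbb E\,\mathrm{Gap}(P_t,M_t)\le20\,\mathbb E[F(\Phi_t,M_t)-F(\Phi_{t+1},M_{t+1})]+e'+20e_B .$$

Sum over $t$, and use $\mathbb EF(\Phi_0,M_0)=F(P_{\rm init},M_0)$ with Assumption 1. □

*Proof of Corollary 1.* For a large absolute constant $c$, take

$$T=\Big\lceil\frac{60\Delta}\epsilon\Big\rceil,\qquad m=\Big\lceil\frac{c\,nU}\epsilon\log\frac{nNU}\epsilon\Big\rceil,\qquad B=\Big\lceil\frac{c\,DC}\epsilon\log\frac{2DC(R+1)}\epsilon\Big\rceil .$$

Each term on the right side of (3) is then at most $\epsilon/3$, and $T(2m^2N+B)$ satisfies (4). □

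*Proof of Proposition 1.* (i) Put $a_{ij}=f(P,M)-f(P^{i\to j},M)$. Differentiating gives $\partial f/\partial\alpha_{ij}=-p_{ij}a_{ij}/(\tau\alpha_{ij})$. Since $\sum_jp_{ij}a_{ij}=0$, we have $\sum_jp_{ij}|a_{ij}|\le2\max_ja_{ij}$. Summing over $i$ proves the first bound, even for the $\ell_1$ norm.

The Hessian of each loss in $M$ has norm at most $\xi^{-2}$. A proximal gradient step of size $\eta\le\xi^2$ therefore lowers $F(P,\cdot)$ by at least $\frac\eta2\|g\|_2^2$ (Allen-Zhu, 2018, Lemma 2.3). This proves the second bound.

(ii) Take $M=\mathrm{Fit}(P)$ with $e_B\le\eta\epsilon^2/4$. Lemma 5 and part (i) give $\mathbb E\|g\|_2^2\le\epsilon^2/2$.

The parameters $\alpha_{ij}=c\,p_{ij}^\tau e^{-\gamma_{ij}}$ represent $P$ for every $c>0$. Choose $c$ so that all entries are at least $\max\{\beta,8nU/(\tau\epsilon)\}$. Since $\mathrm{Gap}_{\rm p}\le2nU$ always holds, part (i) gives $\|\nabla_\alpha f\|_2\le\epsilon/2$. □

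### A.4 A Landscape with a Hidden Path

Let $b=\lfloor n/4\rfloor$, $\delta=0.01$ and $\kappa=\delta/20$. Assume $b\ge2/\kappa$, and let $L\ge2$ be an integer. Choose four disjoint blocks of $b$ positions. Three are *registers*, numbered $0,1,2$. The fourth is the *lane*. Any remaining positions are ignored.

Fix *keys* $v_0,\dots,v_{L+2}\in[N]^b$, and assign key $t$ to register $t\bmod3$. For a prompt $\Phi$, we use the following terms.

- $d_t$ is the fraction of positions of register $t\bmod3$ at which $\Phi$ differs from $v_t$. We put $S=d_0+d_1+d_2$.
- $z$ is the fraction of lane positions that carry token 1.
- $\Phi$ *holds key* $t$ if $d_t\le0.2$. For $1\le t\le L$, it *holds pair* $t$ if it holds keys $t$ and $t+1$.
- $\rho$ is the minimum of $d_t+d_{t+1}$ over held pairs, with $\rho=\infty$ if no pair is held.
- $t^+$ and $t^-$ are the largest and smallest held pairs.

When some pair is held, put

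$$V^+=4t^++2-d_{t^+}-d_{t^++1}-d_{t^++2},\qquad V^-=-4t^--d_{t^-+1}-d_{t^-}-d_{t^--1}.$$

Define the reward $H(\Phi)$ by the first row of the table that applies.

| Region | Condition | $H$ | Range |
|---|---|---|---|
| ridge | $z\ge\frac34$ and $\rho\le2\delta$ | $V^+-10(\rho-\delta)_++z$ | $[3,\,4L+3]$ |
| start | $S\le\delta$ | $1-S+z$ | $[0.99,\,2]$ |
| trench | $z\ge\frac14$ and $\rho<\infty$ | $V^--10(\rho-\delta)_+-z+2(z-\frac12)_+\mathbf 1[\rho\le2\delta]$ | $[-4L-8,\,-4]$ |
| plain | otherwise | $-S-z$ | $[-4,\,0]$ |

In particular $|H|\le8L$. The plain and the trench slope toward the start, and the ridge rises from the start to the last key.

The keys are *separated* if any two differ in at least $0.45b$ positions. In that case $d_t+d_{t'}\ge0.45$ for distinct keys of one register, so each register holds at most one key. Any two pairs share a register. Two held pairs therefore share a key and are consecutive.

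A *push* assigns target strings to some of the blocks. To *push key* $t$ is to assign $v_t$ to its register. A *move* changes one position that differs from its target to that target. The *drift* of a push at $\Phi$ is the sum of the changes of $H$ over all moves available at $\Phi$.

**Lemma 6 (Improving pushes).** *Let the keys be separated, and suppose $\Phi^\circ$ does not hold key $L+2$. Then some push has drift at least $\delta/5$ at every prompt whose statistics $z,d_0,\dots,d_{L+2}$ are all within $\kappa/2$ of those of $\Phi^\circ$.*

*Proof.* A superscript $\circ$ denotes a value at $\Phi^\circ$. Let $\mathcal N$ be the set of prompts whose statistics are all within $\kappa$ of those of $\Phi^\circ$. Since $1/b\le\kappa/2$, every move considered below starts and ends in $\mathcal N$.

On $\mathcal N$ we have $|S-S^\circ|\le3\kappa$. Also $\min\{\rho,0.2\}$ stays within $2\kappa$ of its value at $\Phi^\circ$, because it equals $\min\{0.2,\min_{1\le t\le L}(d_t+d_{t+1})\}$.

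**Forward push.** Suppose $\rho\le2\delta$ throughout $\mathcal N$. We find a key with mismatch at least $\delta/4$ at $\Phi^\circ$ such that every move toward it raises $V^+-10(\rho-\delta)_+$ by at least $1/b$. There are then at least $(\delta/4-\kappa)b=\delta b/5$ such moves.

Let $t$ be the largest pair held anywhere in $\mathcal N$. Then $d_t,d_{t+1}\le0.2+2\kappa$ on $\mathcal N$. By separation, no other key of these two registers is held anywhere in $\mathcal N$. So only pairs $t-1$ and $t$ can be held. Every prompt in $\mathcal N$ holds one of them, and hence holds key $t$.

- If $d_{t+1}^\circ\ge\delta/4$, push key $t+1$. A move lowers $d_{t+1}$ by $1/b$ and leaves $d_{t-1},d_t,d_{t+2}$ unchanged, so $\rho$ does not increase. If $t^+$ is unchanged, $V^+$ rises by $1/b$. Otherwise $t^+$ goes from $t-1$ to $t$, and $V^+$ rises by at least 3.
- Otherwise $t^+=t$ throughout $\mathcal N$. If $d_t^\circ\ge\delta/4$, push key $t$. A move raises $V^+$ by $1/b$ and does not increase $\rho$.
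- Otherwise $\rho\le\delta$ throughout $\mathcal N$. The prompt $\Phi^\circ$ does not hold key $t+2$. This follows from the maximality of $t$ if $t<L$, and from the hypothesis if $t=L$. Push key $t+2$. A move raises $V^+$ by $1/b$.

**Backward push.** Reversing the order of the keys turns $V^+$ into $V^-$, up to a constant. The same argument therefore gives a push for $V^--10(\rho-\delta)_+$. It can fail only in the last case, when $t=1$ and $d_0^\circ,d_1^\circ,d_2^\circ<\delta/4$. So a backward push exists whenever $\rho\le2\delta$ on $\mathcal N$ and $S^\circ\ge\delta$.

We now distinguish five cases.

**(a) $S^\circ\le\delta+3\kappa$ and $z^\circ<0.6$.** The set $\mathcal N$ misses the ridge. If $S^\circ\le\delta-3\kappa$, then $\mathcal N$ lies in the start. Pushing the lane to token 1 has drift $1-z\ge0.3$.

Otherwise push keys $0,1,2$. Exactly these keys are held on $\mathcal N$, so $V^-=-4-S$ and $\rho=d_1+d_2\le2\delta$. A move within one region raises $H$ by at least $1/b$. The only possible change of region is into the start, which gains more. The drift is at least $S\ge\delta-6\kappa$.

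**(b) $\rho^\circ\le2\delta-2\kappa$ and $z^\circ\ge0.6$.** Here $\rho\le2\delta$ and $z>\frac12$ on $\mathcal N$. If $z^\circ<0.8$, push the lane to token 1. The ridge, start and trench formulas all have slope 1 in $z$. The only possible change of region is into the ridge, which gains at least 1. The drift is at least $1-z\ge0.1$.

If $z^\circ\ge0.8$, then $\mathcal N$ lies in the ridge. Use the forward push.

The condition $S^\circ\le\delta+3\kappa$ implies $\rho^\circ\le2\delta-2\kappa$. In the remaining cases we may therefore assume $S^\circ>\delta+3\kappa$, so that $\mathcal N$ misses the start.

**(c) $\rho^\circ\le2\delta-2\kappa$ and $0.4\le z^\circ<0.6$.** The set $\mathcal N$ lies in the trench, and $\rho\le2\delta$ on it. Use the backward push.

**(d) $|\rho^\circ-2\delta|\le2\kappa$ and $z^\circ\ge0.4$.** The set $\mathcal N$ meets only the ridge and the trench, and $1.8\delta\le\rho\le2.2\delta$ on it. Push the keys of all pairs $t$ with $d_t^\circ+d_{t+1}^\circ\le3\delta$. There are at most three such keys. They lie in different registers and are held throughout $\mathcal N$.

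A move does not change the set of held keys. So it does not increase $\rho$, and it changes $V^\pm$ by at most $1/b$. There are at most $(6\delta+3\kappa)b\le7\delta b$ moves.

The pair attaining $\rho$ at the current prompt is among those pushed. It supplies $\rho b\ge1.8\delta b$ moves, each of which lowers $\rho$ by $1/b$. A move that crosses into $\{\rho\le2\delta\}$ either switches on a nonnegative term or enters the ridge, where it gains at least 7. The drift is therefore at least $18\delta-7\delta$.

**(e) $z^\circ<0.4$ or $\rho^\circ>2\delta+2\kappa$.** The set $\mathcal N$ meets only the trench and the plain, and the last term of the trench formula vanishes on it. If $z^\circ\ge0.2$, push the lane to token 2. Both formulas have slope $-1$ in $z$. The only possible change of region is from the trench to the plain, which gains at least 1. The drift is at least $z\ge0.1$.

If $z^\circ<0.2$, then $\mathcal N$ lies in the plain. Pushing keys $0,1,2$ has drift $S>\delta$. □

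Write $H(P)=\mathbb E_{\Phi\sim P}H(\Phi)$ and $\zeta=2(L+4)e^{-\kappa^2b/8}$.

**Lemma 7 (A small gap reveals the last key).** *Let the keys be separated, and assume $17nL\zeta\le\delta/10$. Suppose a product distribution $P$ satisfies*

$$\sum_i\max_j\big[H(P^{i\to j})-H(P)\big]<\frac\delta{10}.$$

*Then $\Phi\sim P$ holds key $L+2$ with probability at least $1-\zeta$.*

*Proof.* Call a prompt typical if all $L+4$ statistics are within $\kappa/4$ of their means under $P$. By Hoeffding's inequality, $\Phi$ is typical with probability at least $1-\zeta$.

Suppose some typical prompt does not hold key $L+2$. Lemma 6 then gives one push with drift at least $\delta/5$ at every typical prompt. The drift is at least $-16nL$ everywhere. Its mean is therefore at least $(1-\zeta)\delta/5-16nL\zeta\ge\delta/10$.

This mean is the sum of $H(P^{i\to j})-H(P)$ over the pushed positions $i$, with $j$ the target of $i$. It is at most the displayed sum, which is a contradiction. □

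### A.5 The Lower Bound

For $x,v\in[N]^b$, let $\mathrm{agr}(x,v)$ be the number of positions at which they agree.

**Lemma 8 (Cost of one key).** *Let $h>0$ and $Q_0=\lfloor Nb^2/(3\cdot10^4h^2)\rfloor$. Assume $Q_0\ge1$ and $\log Q_0\le10^{-4}b$. Let $v$ be uniform in $[N]^b$. For $s=1,\dots,Q_0$, an algorithm adaptively chooses a string $x^s$, a number $\mu_s$ and a bit $\chi_s$, with $[\mu_s,\mu_s+\chi_sh]\subseteq[\frac14,\frac34]$. It then sees a fresh Bernoulli variable with mean $\mu_s+\chi_sh\,\mathrm{agr}(x^s,v)/b$. Then*

$$\Pr\Big(\max_s\mathrm{agr}(x^s,v)\ge0.8b\Big)\le\frac23 .$$

*Proof.* We combine the bandit argument of Auer et al. (2002) with a stable selection rule, as in Bassily et al. (2016).

Fix $i$, and condition on all coordinates of $v$ except $v_i$. Let $\mathbb P_j$ be the law of the transcript when $v_i=j$. Let $\mathbb P_0$ be its law when position $i$ is always counted as a mismatch. By the chain rule,

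$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{16h^2}{3b^2}\,\mathbb E_0\#\{s:x_i^s=j\}.$$

By Pinsker's and Jensen's inequalities, the average over $j$ of the total variation distances is at most $\sqrt{8h^2Q_0/(3Nb^2)}\le0.01$. So any guess of $v_i$ from the transcript and the other coordinates is correct with probability at most $1/N+0.01\le0.51$.

Select an index $J$ with probability proportional to $\exp(0.01\,\mathrm{agr}(x^J,v))$. Each selection probability is at most $e^{0.01}$ times its value when position $i$ is left out of the agreement. Hence $\Pr(x_i^J=v_i)\le0.51e^{0.01}\le0.52$ for every $i$.

The selection distribution has entropy at most $\log Q_0$. Its mean agreement is therefore at least the maximum agreement minus $100\log Q_0$. Thus $\mathbb E\max_s\mathrm{agr}(x^s,v)\le0.53b$, and Markov's inequality finishes the proof. □

*Proof of Theorem 2.* Put

$$h=\frac{30\epsilon}{\delta U},\qquad L=\Big\lfloor\frac\Delta{32Uh}\Big\rfloor,$$

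and define $Q_0$ as in Lemma 8. Then $|hH|\le8Lh\le\Delta/(4U)\le\frac14$.

Let $Q$ be the query budget. For $c_0$ small enough, we have $L\ge400$, $Q_0\ge1$ and $Q<LQ_0/4$. Both $\log L$ and $\log Q_0$ are $O(\log n+\log(NU/\epsilon))$. For $c_1$ large enough, the size conditions of Lemmas 6–8 therefore hold, and

$$\zeta\le0.01,\qquad(L+3)^2e^{-b/200}\le0.01,\qquad(Q+1)(L+3)e^{-0.18b}\le0.01. \tag{8}$$

**The instance.** Draw the keys independently and uniformly. By Hoeffding's inequality and (8), they are separated with probability at least $0.99$.

Let $\mathcal M=\{M\}$, where every column of $M$ equals $(2,\frac12e^{-U},\dots,\frac12e^{-U})^\top$. Fix two positive probability vectors whose inner products with this column are $1$ and $e^{-U}$. They give losses $0$ and $U$. Independently for each pair $(\Phi,k)$, let $\mathcal G(\Phi,k)$ be the first vector with probability $\frac12+hH(\Phi)$, and the second otherwise.

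Call the instance *valid* if

$$\Big|f(\Phi,M)-U\Big(\frac12-hH(\Phi)\Big)\Big|\le\frac\epsilon{2n}\qquad\text{for all }\Phi .$$

Take $K$ so large that this has probability at least $0.99$. A valid instance has $\max F-\min F\le\Delta/2+\epsilon\le\Delta$. On a valid instance, $\mathrm{Gap}(P,M)\le\epsilon$ implies that the sum in Lemma 7 is at most $2\epsilon/(Uh)=\delta/15$.

We may assume that the algorithm makes exactly $Q$ queries and never repeats a pair $(\Phi,k)$. Given the keys, its answers are then fresh Bernoulli variables with means $\frac12+hH(\Phi)$. Let query $Q+1$ be a prompt drawn from its output $P$. By Lemma 7,

$$\Pr\big(\text{valid and }\mathrm{Gap}(P,M)\le\epsilon\big)\le0.02+\Pr(\text{query }Q+1\text{ holds key }L+2). \tag{9}$$

**A simulation by levels.** For $2\le j\le L+2$, define $H_j$ in the same way as $H$, except that only keys $0,\dots,j$ can count as held. Then $H_j(\Phi)=H(\Phi)$ whenever $\Phi$ holds no key beyond $j$. For $j\le L+1$, the definition shows that

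$$H_j(\Phi)=u(\Phi)-\chi(\Phi)\,d_{j+1}(\Phi), \tag{10}$$

where $u$ and $\chi\in\{0,1\}$ are determined by $\Phi$ and $v_0,\dots,v_j$. The bound $|H_j|\le8L$ holds for every value of $d_{j+1}$ in $[0,1]$.

The simulation starts at level $j=2$. When a query arrives, it raises $j$ by one for as long as $j\le L+1$ and the query holds key $j+1$. It then answers using $H_j$. After query $Q+1$, it continues with uniformly random prompts, so every level is reached almost surely.

The simulation can be coupled to agree with the real run unless some query answered at a level $j$ holds a key $t\ge j+2$. Fix $t$ and a query index. As long as the level is at most $t-2$, the simulation does not use $v_t$. By Hoeffding's inequality, this query is answered at such a level and holds key $t$ with probability at most $e^{-0.18b}$. By (8), no such event occurs among the first $Q+1$ queries, except with probability $0.01$. If none occurs and query $Q+1$ holds key $L+2$, then that query is answered at level $L+2$.

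**Many levels are slow.** When a level $j\le L+1$ begins, the history and the pending query depend only on $v_0,\dots,v_j$ and on randomness independent of the keys. So $v_{j+1}$ is still uniform. By (10), Lemma 8 applies to the continuation in which the next $Q_0$ queries are all answered using $H_j$. With conditional probability at least $\frac13$, none of them holds key $j+1$. In that case at least $Q_0$ queries are answered at level $j$, and we call the level *slow*.

The number of slow levels among $2,\dots,L+1$ thus stochastically dominates a $\mathrm{Binomial}(L,\frac13)$ variable. It is at least $L/4$, except with probability $e^{-L/72}\le0.01$. Since $Q<LQ_0/4$, query $Q+1$ is answered at level $L+2$ with probability at most $0.01$.

The right side of (9) is therefore at most $0.04$. The instance is valid with probability at least $0.99$. Hence there is a valid instance on which the algorithm succeeds with probability at most $0.04/0.99<0.05$. □
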